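# Optimal Asynchronous Optimization with Stochastic Delays under Expected Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow and Wootters showed that when $n$ functions are split among $m$ equally fast machines with exponential work times, their algorithm ADSAGA minimizes the average in $\tilde O((n+\sqrt m\,\kappa)\log(1/\epsilon))$ iterations, where $\kappa$ is a condition number. Their proof uses the components only through an expected smoothness inequality. We determine how far the bound can be improved under that hypothesis. We give an algorithm that needs $O((n+\kappa+\sqrt m\,\kappa^{3/4})\log(1/\epsilon))$ iterations. For $\kappa\le n^2$, we show that no randomized algorithm does better, except possibly for the logarithm multiplying $n$. Thus the factor $\sqrt m$ is unavoidable, and the correct power of $\kappa$ beside it is $3/4$. For machines of unequal speeds, we determine the complexity for every vector of update rates, losing a further factor $O(\log m)$.

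## 1 Introduction

When training data is spread over many machines, a central parameter server (PS) can avoid waiting for stragglers by processing each gradient as it arrives. The gradients are then stale. We ask how many extra iterations this must cost for the finite sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Without delays, the variance-reduced methods SVRG [JZ13] and SAGA [DBL14] halve the error in $O(n+\kappa)$ iterations. Glasgow and Wootters [GW20] considered $m$ machines that each store part of the data and have exponential work times. Although a typical gradient is then $m$ iterations old, ADSAGA multiplies $\kappa$ only by $\sqrt m$. They attribute this to occasional very short delays, which increase the parallel depth of the computation.

Depth does not tell us whether any slowdown is necessary. By the birthday paradox, some machine reports twice in about $\sqrt m$ iterations. Arguments based on depth therefore give a lower bound of order $\sqrt{m\kappa}$, which never exceeds $n+\kappa$. We show that the real constraint is the *number* of fresh gradients needed for each unit of depth.

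### 1.1 Model and Assumptions

**The functions.** Fix $0<\mu\le L_f\le L$, and let $\kappa=L/\mu$ and $\kappa_f=L_f/\mu$. Each $f_i$ is continuously differentiable. Their average $f$ is $L_f$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$. We assume that

$$\frac1n\sum_i|\nabla f_i(x)-\nabla f_i(x^*)|^2\le L\langle\nabla f(x),x-x^*\rangle\qquad\text{for all }x.\tag{2}$$

This is a form of *expected smoothness* [GLQ+19].

**Remark 1.1 (Relation to the assumptions of [GW20]).** That paper assumes that each $f_i$ is convex and $L$-smooth. Its convergence proof uses this in one lemma of its Appendix A, whose conclusion is exactly (2). So our class contains theirs, and their analysis of ADSAGA applies to all of it.

**The data.** The indices are partitioned into sets $S_1,\dots,S_m$ of size $n/m$. Machine $j$ can evaluate $f_i$ only for $i\in S_j$.

**The delays.** We use the schedule of [GW20]. At each iteration, one machine is drawn independently from a known distribution $0<p_1\le\dots\le p_m$. If this machine $j$ holds a job $(i,x)$, it returns $f_i(x)$ and $\nabla f_i(x)$. The PS then gives it a new job $(i',x')$ with $i'\in S_j$. Machines start without jobs, and jobs cannot be interrupted.

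An *algorithm* is any measurable, possibly randomized, rule that chooses the jobs and the output $\hat x$ from everything observed so far. We make no span assumption and do not bound the query points. Let

$$\Delta_0=f(0)-f^*+\frac1{nL}\sum_i|\nabla f_i(x^*)|^2 .$$

We write $K^*(\epsilon)$ for the least number of iterations in which some algorithm guarantees $\mathbb E f(\hat x)-f^*\le\epsilon\Delta_0$ on every instance, in every dimension.

### 1.2 Contributions

Our bounds are stated in terms of

$$b=\frac{\kappa}{\sqrt{\kappa_f}},\qquad s^*=\max\Big\{1,\frac mb\Big\},\qquad H=\lfloor\log_2s^*\rfloor,$$

$$\mathcal B=\frac\kappa m\max_{1\le s\le s^*}\frac{\sqrt s}{p_s},\qquad \mathcal B^+=\frac\kappa m\sum_{\ell=0}^{H}\frac{2^{\ell/2}}{p_{2^\ell}}\le(1+\log_2m)\,\mathcal B .$$

We prove a lower bound of order $\frac n{mp_1}+\mathcal B$ when $b\le n$. We also give an algorithm that halves its error in $O(\frac n{mp_1}+\mathcal B^+)$ iterations. When all rates are $\Theta(1/m)$, both expressions have order

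$$n+\kappa+\sqrt{m\kappa}\,\kappa_f^{1/4}.$$

The delay term of ADSAGA is $\sqrt{m\kappa\kappa_f}$. It can therefore be reduced by a factor $\kappa_f^{1/4}$ and no more. To our knowledge, this is the first lower bound for strongly convex problems in this model that exceeds the delay-free complexity by a polynomial factor.

| Result | Type | Iterations | At $n=m=\kappa$ |
|---|---|---|---|
| SAGA, no delays | upper | $n+\kappa$ | $n$ |
| ADSAGA [GW20] | upper | $n+\sqrt m\,\kappa$ | $n^{3/2}$ |
| Depth argument, as in [WWS+18] | lower | $\sqrt{m\kappa}$ | $n$ |
| **Theorems 1 and 2** | both | $n+\kappa+\sqrt m\,\kappa^{3/4}$ | $n^{5/4}$ |

*Table 1: Bounds under (2), for equal rates, $L_f=L$ and $\kappa\le n^2$. Logarithms are omitted.*

For unequal rates, [GW20] multiplies the whole bound by $1/(mp_1)$. Our results show when this is necessary. It is necessary if the $\lfloor s^*\rfloor$ slowest machines have comparable rates. On the other hand, if $n=m=\kappa=\kappa_f$, one machine can be $n^{1/4}$ times slower than the rest at only a constant-factor cost.

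**Remark 1.2 (Scope).** The upper bound covers every problem considered in [GW20]. The lower bound concerns the class (2), and its components need not be convex or individually $L$-smooth. It cannot hold in general for convex $L$-smooth components. For those, [GW20] notes that Catalyst [LMH15] gives $\tilde O(n+\sqrt{n\kappa}+\sqrt n\,(m\kappa\kappa_f)^{1/4})$, which is smaller when $\kappa\gg n$. For $\kappa\le n$, our upper bound is at least as good as that one too.

### 1.3 Related Work

**Lower bounds with delays.** Woodworth et al. [WWS+18] give bounds in terms of the depth and size of a computation graph, and Arjevani et al. [ASS20] treat a fixed delay. Tyurin and Richtárik [TR23] and Tyurin [Tyu24] obtain tight time complexities for bounded-variance oracles with prescribed worker speeds. Begunov and Tyurin [BT26] identify a regime where the nonconvex bound for fixed speeds persists under random, uninterrupted work times. We study the exponential work times of [MZHR16, GW20], where rare short jobs determine the answer.

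**Hard instances.** We start from Nesterov's chain [Nes04]. Revealing the next coordinate with small probability, behind a smooth cutoff, is due to Arjevani et al. [ACD+23]. Woodworth et al. [WBSS21] used this kind of noise on a convex chain whose links have bounded slope. The random rotation argument follows [WS16], and norm terms were used against large queries in [DG19]. We choose slopes that decay with the minimizer, so that (2) holds everywhere, and we place the links on the slowest machines.

**Algorithms.** Accelerating with batches of size $\sqrt\kappa$ is known in the synchronous interpolation setting [WS21], and discarding late gradients is the idea behind Rennala SGD [TR23]. We combine these with linear coupling [AO17]. Slow machines cannot keep up with this scheme. We attach them through springs, as in elastic averaging [ZCL15], and update them on separate time scales, in the spirit of gradient sliding [Lan16].

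### 1.4 Organization

Section 2 describes the hard instance and the algorithm. Section 3 states the theorems and the main lemmas, and Section 4 lists open questions. Complete proofs are in Appendices A and B.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm and $(u)_+=\max\{u,0\}$. For a random vector, $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute.

## 2 The Hard Instance and the Algorithm

### 2.1 The Hard Instance

The construction has integer parameters $N\ge2$, $D\ge1$, $1\le s\le m$ and $1\le a\le sn/m$, and a small parameter $\gamma>0$. Put

$$\rho=1-\frac1N,\qquad \delta_t=\frac{\rho^t}{8N},\qquad F_t=\mu\sum_{l=t}^D\rho^l\le\mu N\rho^t .$$

Note that $1/4\le\rho^N\le1/2$. Let $\psi_t$ be the convex function with

$$\psi_t(0)=0,\qquad\psi_t'(u)=\min\{2\mu N^2(u)_+,\,F_t\}.$$

Draw a uniformly random orthonormal family $u_1,\dots,u_D\in\mathbb R^d$. For $x\in\mathbb R^d$, write

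$$\xi_0=1,\qquad\xi_t=\langle u_t,x\rangle,\qquad r=\sqrt{1+\gamma^2|x|^2},\qquad\zeta_t=\xi_{t-1}-\xi_t-4\delta_{t-1}r .$$

The objective is a chain of $D$ links:

$$f(x)=\frac\mu2|x|^2+\sum_{t=1}^D\big[\psi_t(\zeta_t)+4\delta_{t-1}F_t\,r\big].$$

To split it into components, let $I_t=\{t,\dots,\min(t+N,D)\}$ and

$$Q_t=\sum_{l\in I_t}\Big(\frac{|\xi_l|}{\delta_lr}-1\Big)_+^2,\qquad \phi_t(x)=(1-Q_t)_+^2\,\big[\psi_t(\zeta_t)-\psi_t(\zeta_t+\xi_t)\big].$$

Where $Q_t=0$, subtracting $\phi_t$ removes the dependence of link $t$ on $u_t$. Draw independent uniformly random $a$-element subsets $A_1,\dots,A_D$ of $S_1\cup\dots\cup S_s$, and set

$$f_i=f+\sum_{t=1}^D\Big(\frac na\mathbf 1[i\in A_t]-1\Big)\phi_t.\tag{3}$$

The average of the $f_i$ is $f$.

### 2.2 Multirate Accelerated SVRG

The algorithm runs in epochs. It keeps a point $\tilde x$ and a table $\alpha_1,\dots,\alpha_n$ with average $\bar\alpha$, all initially zero. Write $h_i(x)=\nabla f_i(x)-\alpha_i$.

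**The subroutine Estimate$(J,X,U)$.** Here $J$ is a set of machines, $X$ is a list of $W$ points, and the subroutine occupies $U\ge2$ iterations. Whenever a machine $j\in J$ is drawn, it receives an independent uniformly random job $(i,x)\in S_j\times X$. A job is *fresh* if it is both issued and returned within these $U$ iterations. The expected number of fresh jobs of machine $j$ is

$$M_j=\sum_{k=0}^{U-1}p_j\big(1-(1-p_j)^k\big),$$

and the subroutine outputs

$$\frac Wm\sum_{j\in J}\frac1{M_j}\sum_{\text{fresh jobs }(i,x)\text{ of }j}h_i(x).$$

**Parameters.** The *slow groups* are $J_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$ for $0\le\ell<H$. The *fast group* is $J_H=\{2^H,\dots,m\}$. An epoch has $R$ rounds of $T$ iterations each, followed by a refresh of the table. We set

$$T=\Big\lceil\frac{2\mathcal B^+}{\sqrt{\kappa_f}}\Big\rceil,\qquad R=\lceil10^5\sqrt{\kappa_f}\rceil,\qquad\eta=\frac1{2100\sqrt{\mu L_f}},\qquad\beta=4\eta L_f,$$

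$$W_\ell=\Big\lceil\frac{2^{-\ell/2}}{Tp_{2^\ell}}\Big\rceil,\qquad\theta_\ell=\frac{2^\ell b}{8m},\qquad w_\ell=8\theta_\ell W_\ell\qquad(\ell<H).$$

Slow group $\ell$ divides the rounds into *windows* $\mathcal W_\ell^k=\{0\le t<R:\lfloor t/W_\ell\rfloor=k\}$.

**Algorithm 1 (one epoch).**

1. Set $v^0=z^0=\tilde x$, and $y_\ell^0=\tilde x$ for all $\ell<H$.
2. In round $t=0,\dots,R-1$, let $e_\ell^t=z^t-y_\ell^{\lfloor t/W_\ell\rfloor}$ and compute
$$x^t=\frac{z^t+\beta v^t}{1+\beta},\qquad\hat g^t=\bar\alpha+\text{Estimate}(J_H,(x^t),T),$$
$$v^{t+1}=x^t-\frac{\hat g^t}{L_f},\qquad z^{t+1}=z^t-\eta\hat g^t-\sum_{\ell<H}\theta_\ell e_\ell^t .$$
3. Concurrently, during each window $k$ except its last, slow group $\ell$ computes
$$\hat G_\ell^{k-1}=\text{Estimate}\big(J_\ell,(x^t)_{t\in\mathcal W_\ell^{k-1}},W_\ell T\big),$$
with $\hat G_\ell^{-1}=0$. At the end of that window, set
$$y_\ell^{k+1}=y_\ell^k+\frac1{w_\ell}\Big(\theta_\ell\sum_{t\in\mathcal W_\ell^k}e_\ell^t-\eta\hat G_\ell^{k-1}\Big).\tag{4}$$
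4. After the $R$ rounds, replace $\tilde x$ by a uniformly random one of $x^0,\dots,x^{R-1}$.
5. For $\lceil16n/(mp_1)\rceil$ iterations, give each machine $j$ the jobs $(i,\tilde x)$, $i\in S_j$, in turn. Set $\alpha_i=\nabla f_i(\tilde x)$ for those returned within this period.

A machine with nothing to do receives an arbitrary job. Replies not used above are discarded. The final output is $\tilde x$.

## 3 Main Results and Proof Overview

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds for all rates $p_1,\dots,p_m$. If $b\le n$ and $0<\epsilon\le c/n$, then*

$$K^*(\epsilon)\ge c\Big(\frac n{mp_1}+\mathcal B\Big).$$

*If also $\mathcal B\ge Cn/(mp_1)$, then*

$$K^*(\epsilon)\ge c\,\mathcal B\log(1/\epsilon).$$

*The second bound holds already on instances where every $f_i$ is $L\sqrt{\kappa_f}$-smooth and*

$$\frac1n\sum_i|\nabla f_i(x)|^2\le L(f(x)-f^*)\qquad\text{for all }x.\tag{5}$$

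Condition (5) forces $\nabla f_i(x^*)=0$ for all $i$, and it implies (2) by convexity of $f$.

**Theorem 2 (Upper bound).** *For $0<\epsilon\le1/2$, running $\lceil\log_2(1/\epsilon)\rceil$ epochs of Algorithm 1 gives $\mathbb Ef(\tilde x)-f^*\le\epsilon\Delta_0$. Hence*

$$K^*(\epsilon)=O\Big(\Big(\frac n{mp_1}+\mathcal B^+\Big)\log(1/\epsilon)\Big).$$

If $p_j=\Theta(1/m)$, then $\mathcal B$ and the geometric sum $\mathcal B^+$ both have order $\kappa\sqrt{s^*}$. This gives the following.

**Corollary 3.1.** *Let $p_j=\Theta(1/m)$ for all $j$, $b\le n$ and $\epsilon\le c/n$. If $\kappa+\sqrt{m\kappa}\,\kappa_f^{1/4}$ exceeds a sufficiently large constant times $n$, then*

$$K^*(\epsilon)=\Theta\Big(\big(\kappa+\sqrt{m\kappa}\,\kappa_f^{1/4}\big)\log(1/\epsilon)\Big).$$

When the term $n$ dominates, our bounds differ by $\log(1/\epsilon)$. Even for serial methods on convex smooth components, $n\log(1/\epsilon)$ is not tight when $n\gg\kappa$ [HLOY18].

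**The lower bound.** Reducing the error by a constant factor requires discovering about $N$ directions $u_t$ in order. When the error is $\Delta$, the next link has slope $O(\sqrt{\mu N\Delta})$, wherever the algorithm queries. Storing that link in only $a$ components creates variance $O(\frac na\mu N\Delta)$. So (2) permits $N\approx\kappa a/n$, while smoothness of $f$ permits $N\approx\sqrt{\kappa_f}$.

**Lemma 3.2 (Regularity).** *There is an absolute constant $C_0\ge10$ such that the following hold whenever $\gamma$ is small enough, independently of $d$, the $u_t$ and the $A_t$.*

*(a) $f$ is $\mu$-strongly convex and $10\mu N^2$-smooth. Its minimizer is $x^*=\sum_t\rho^tu_t$, and $f(0)-f^*\le2\mu N$.*

*(b) If $|\xi_l|\le2\delta_lr$ for all $l\in I_t$, then $f(x)-f^*\ge\frac\mu8\sum_{l\in I_t}\rho^{2l}$.*

*(c) Each $f_i$ is $C_0\mu N^2\frac na$-smooth, and*

$$\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le C_0\mu N\frac na\,(f(x)-f^*).$$

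To discover $u_t$, one of the $s$ slowest machines must receive a job after $u_{t-1}$ is known, and then return it. This requires a birthday collision among those machines.

**Lemma 3.3 (Slow progress).** *Let $q=am/(sn)$, and suppose that $q=1$ or $s=1$. Let*

$$\tau=\frac1{4qp_s\sqrt s},\qquad16\le D_0\le D,\qquad K\le\frac{D_0\tau}4.$$

*If $d$ is large enough, then with probability at least $1/2$ the output of any algorithm after $K$ iterations satisfies $|\xi_l|<\delta_lr$ for all $l\ge D_0$.*

For equal rates and $b\le m$, take $N\approx\sqrt{\kappa_f}$ and $s\approx m/b$. Each link then costs about $\sqrt{mb}$ iterations, and $N$ links cost about $\sqrt{m\kappa}\,\kappa_f^{1/4}$.

**The upper bound.** Define

$$g_\ell(x)=\frac1n\sum_{j\in J_\ell}\sum_{i\in S_j}h_i(x),\qquad V_\ell(x)=\frac1n\sum_{j\in J_\ell}\sum_{i\in S_j}|h_i(x)|^2,\qquad V=\sum_{\ell\le H}V_\ell .$$

Then $\nabla f=\bar\alpha+\sum_{\ell\le H}g_\ell$. The number of fresh jobs initially grows quadratically with the waiting time, which gives the following variance bound.

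**Lemma 3.4 (Fresh gradients).** *Conditioned on the history before it starts, Estimate$(J_\ell,X,U)$ has mean $\sum_{x\in X}g_\ell(x)$ and variance at most*

$$\frac{16W}{m\min\{Up_{2^\ell},(Up_{2^\ell})^2\}}\sum_{x\in X}V_\ell(x).$$

Information from a slow group arrives a whole window late. The spring between $z$ and $y_\ell$ contributes a negative term $-\theta_\ell|e_\ell^t|^2$ that pays for this lag. As a result, $z^t$ obeys the same inequality as it would with an undelayed minibatch of size $b$.

**Lemma 3.5 (Regret).** *Conditioned on the history before an epoch,*

$$\mathbb E\sum_{t<R}\langle\nabla f(x^t),z^t-x^*\rangle\le\frac{2|z^0-x^*|^2}\eta+\eta\,\mathbb E\sum_{t<R}\Big(2|\nabla f(x^t)|^2+\frac{71}bV(x^t)\Big).$$

Linear coupling cancels the gradient terms, and (2) controls $V$. This yields Theorem 2.

## 4 Conclusion and Open Questions

Under the inequality on which the analysis of ADSAGA rests, exponential delays on equally fast machines cost $\sqrt{m\kappa}\,\kappa_f^{1/4}$ iterations per halving of the error. Any further improvement must use more about the components. We leave three questions.

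1. Can the factor $O(\log m)$ between $\mathcal B$ and $\mathcal B^+$ be removed for all rate vectors?
2. What is the complexity if (2) holds and each $f_i$ is $L$-smooth, but possibly nonconvex?
3. What replaces $\mathcal B$ in decentralized random gossip?

## References

- [ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- [AO17] Z. Allen-Zhu, L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.
- [ASS20] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BT26] G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
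- [DBL14] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- [DG19] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- [GLQ+19] R. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.
- [GW20] M. Glasgow, M. Wootters. Asynchronous distributed optimization with stochastic delays. arXiv:2009.10717.
- [HLOY18] R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.
- [JZ13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- [Lan16] G. Lan. Gradient sliding for composite optimization. *Math. Programming*, 2016.
- [LMH15] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
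- [MZHR16] I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [TR23] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
- [Tyu24] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
- [WBSS21] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
- [WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- [WS21] B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720.
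- [WWS+18] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- [ZCL15] S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

## Appendix A: Proof of the Lower Bound

We first deduce Theorem 1 from Lemmas 3.2 and 3.3, and then prove the lemmas.

**Proof of Theorem 1.** *The term $n/(mp_1)$.* Draw $i^*\in S_1$ and $\sigma\in\{\pm1\}$ uniformly. On $\mathbb R$, let

$$f_i(x)=\tfrac\mu2x^2-n\mu\sigma x\,\mathbf 1[i=i^*].$$

Then (2) holds, $x^*=\sigma$, and $\Delta_0=\mu/2+(n-1)\mu^2/L\le n\mu$.

Run the algorithm for $K\le n/(2mp_1)$ iterations, answering every job with $\frac\mu2x^2$. In expectation, machine 1 returns at most $n/(2m)$ jobs. So with probability at least $1/2$ none of them has index $i^*$, and this run is the true run. Both this event and the output of this run are independent of $\sigma$. The expected error is therefore at least $\mu/4\ge\Delta_0/(4n)$. This proves $K^*(\epsilon)\ge n/(2mp_1)$ for $\epsilon<1/(4n)$.

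*The term $\mathcal B$.* Put $c_0=1/(2C_0)$ and $C=2/c_0$. If $\mathcal B<Cn/(mp_1)$, we are done. Otherwise let $s$ attain the maximum in $\mathcal B$, and set

$$a=\min\{sn/m,\lfloor n/b\rfloor\},\qquad N=\lfloor c_0\kappa a/n\rfloor .$$

If $s\ge2$, then $s\le m/b$, so $a=sn/m$ and $q=1$. If $s=1$, then $a\ge1$ because $b\le n$. In both cases $a\ge s$, so

$$\frac{c_0\kappa a}n\ge\frac{c_0\kappa\sqrt s}n=\frac{c_0\mathcal B\,mp_s}n\ge2.$$

Hence $N\ge2$ and

$$N\tau\ge\frac{c_0\kappa a}{2n}\cdot\frac{n\sqrt s}{4amp_s}=\frac{c_0\mathcal B}8.$$

Set $D_0=\lfloor\frac N8\log(1/\epsilon)\rfloor$ and $D=D_0+N$. For $\epsilon\le e^{-64}$, we have $D_0\ge16$ and $D_0\ge\frac N{16}\log(1/\epsilon)$. Choose $\gamma$ as in Lemma 3.2, and then $d$ as in Lemma 3.3.

We check that the instance belongs to the class. Since $a\le n/b$, we have $N\le c_0\sqrt{\kappa_f}$. So $f$ is $(L_f/4)$-smooth, and $|\nabla f|^2\le\frac L2(f-f^*)$. Also $C_0\mu Nn/a\le L/2$. Lemma 3.2(c) now gives (5), and shows that each $f_i$ is $L\sqrt{\kappa_f}$-smooth. In particular, $\Delta_0=f(0)-f^*\le2\mu N$.

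Suppose that $K\le\frac{c_0}{512}\mathcal B\log(1/\epsilon)$, so that $K\le D_0\tau/4$. By Lemmas 3.3 and 3.2(b), with probability at least $1/2$,

$$f(\hat x)-f^*\ge\frac\mu8N\rho^{2D_0+2N}\ge\frac{\mu N}{128}16^{-D_0/N}\ge\frac{\sqrt\epsilon}{256}\Delta_0 .$$

So on some instance the expected error is at least $\sqrt\epsilon\,\Delta_0/512>\epsilon\Delta_0$. ∎

**Proof of Lemma 3.2.** All functions involved have locally Lipschitz gradients. Bounds on second derivatives refer to the local Lipschitz constants of those gradients.

*Supports.* Call $t$ *active* at $x$ if

$$|\xi_l|\le2\delta_lr\ \text{ for all }l\in I_t,\qquad\text{and}\qquad\xi_{t-1}>2\delta_{t-1}r.$$

If the first condition fails, then $Q_t>1$. If only the second fails, then $\zeta_t<0$ and $\zeta_t+\xi_t<0$. So $\phi_t$ vanishes near $x$ unless $t$ is active.

If $t<t'$ are both active, then $t'-1\notin I_t$, and hence $t'-1>t+N$. Thus, for fixed $r$, the active $\phi_t$ depend on disjoint sets of coordinates.

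*Derivatives.* First treat $r\ge1$ as a constant, and let $t$ be active. We have $\delta_t/4\le\delta_l\le\delta_t$ for $l\in I_t$. Where $Q_t\le1$, the first and second derivatives of $Q_t$ have norms $O(1/(\delta_tr))$ and $O(1/(\delta_tr)^2)$. The same bounds follow for $(1-Q_t)_+^2$.

The bracket in $\phi_t$ has absolute value at most $F_t|\xi_t|\le2F_t\delta_tr$. Its gradient is $O(F_t)$, and its second derivative is $O(\mu N^2)$. Since $F_t/\delta_t\le8\mu N^2$, the product rule gives

$$|\nabla\phi_t|=O(F_t),\qquad\|\nabla^2\phi_t\|=O(\mu N^2).\tag{6}$$

With $r$ constant, the second derivative of $f$ has norm at most $\mu+8\mu N^2\le9\mu N^2$.

Now regard $r$ as a variable. The first and second partial derivatives of the links and of $\phi_t$ in $(\xi,r)$ are bounded on $r\ge1$, independently of $\gamma$. For $\phi_t$, this is because the bracket grows at most linearly in $r$ on the support, while each derivative of the cutoff carries a factor $1/r$. Moreover, $|\nabla r|\le\gamma$ and $\|\nabla^2r\|\le\gamma^2$. So the additional terms in the chain rule tend to zero uniformly as $\gamma\to0$. For small $\gamma$, (6) therefore holds for the full derivatives, $f$ is $10\mu N^2$-smooth, and the additional terms in $\nabla^2f_i$ have norm at most $\mu$.

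*Part (a).* The function $(u,r)\mapsto\psi_t(u-4\delta_{t-1}r)+4\delta_{t-1}F_tr$ is convex. It is nondecreasing in $r$ because $\psi_t'\le F_t$. Since $r$ is convex in $x$, each link is convex, and $f$ is $\mu$-strongly convex.

At $x^*=\sum_t\rho^tu_t$, we have $r\le1+1/N$ for small $\gamma$. Then

$$\zeta_t=\frac{\rho^{t-1}}N\Big(1-\frac r2\Big)\ge\frac{\rho^t}{2N},$$

so $\psi_t'(\zeta_t)=F_t$ for every $t$. The terms involving $\nabla r$ cancel. With $F_{D+1}=0$, we obtain

$$\nabla f(x^*)=\sum_t(\mu\rho^t-F_t+F_{t+1})u_t=0.$$

Finally, $f\ge0$ and $f(0)\le F_1+\sum_t4\delta_{t-1}F_t\le2\mu N$.

*Part (b).* If $r\le2$, then $|\xi_l|\le\rho^l/2$ for $l\in I_t$, so $|x-x^*|^2\ge\frac14\sum_{l\in I_t}\rho^{2l}$. If $r>2$, then $|x|>1/\gamma\ge2|x^*|$ for small $\gamma$. So $|x-x^*|\ge|x^*|$, and the same bound holds. Strong convexity gives the claim.

*Part (c).* The coefficients in (3) have absolute value at most $n/a$. For fixed $r$, the active $\phi_t$ use disjoint coordinates. Hence (6) shows that each $f_i$ is $O(\mu N^2n/a)$-smooth.

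If no index is active at $x$, then $\nabla f_i(x)=\nabla f(x)$ for all $i$. Otherwise let $t$ be the first active index. For $t'\ge t$ we have $F_{t'}\le\rho^{t'-t}F_t$. Since active indices are more than $N$ apart and $\rho^N\le1/2$,

$$\sum_{t'\text{ active}}F_{t'}\le2F_t,\qquad F_t\le2\mu\sum_{l\in I_t}\rho^l .$$

By Cauchy–Schwarz and part (b),

$$F_t^2\le8\mu^2N\sum_{l\in I_t}\rho^{2l}\le64\mu N(f(x)-f^*).$$

For each link, the coefficients in (3) have mean square at most $n/a$ over $i$. Minkowski's inequality and (6) give

$$\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\frac na\Big(\sum_{t'\text{ active}}|\nabla\phi_{t'}(x)|\Big)^2=O\Big(\frac naF_t^2\Big).$$

Combining the last two displays proves (c). ∎

**Proof of Lemma 3.3.** Define the open set

$$\Omega_t=\{x:|\xi_l|<\delta_lr\text{ for all }l\ge t\}.$$

Obtain $f_i^{(t)}$ from the formula for $f_i$ by deleting $\psi_l(\zeta_l)$ and $\phi_l$ for all $l>t$, and deleting the terms with index $l\ge t$ from each of the sums $Q_1,\dots,Q_t$. Everything deleted vanishes on $\Omega_t$. So $f_i^{(t)}$ and $f_i$ have the same values and gradients there.

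After the deletion, $Q_t=0$. If $i\notin A_t$, then $\psi_t(\zeta_t)-\phi_t$ becomes $\psi_t(\xi_{t-1}-4\delta_{t-1}r)$, which does not involve $u_t$. Thus $f_i^{(t)}$ is determined by $u_1,\dots,u_{t-1}$, the sets $A_1,\dots,A_{t-1}$, the bit $\mathbf 1[i\in A_t]$ and, only when this bit is 1, the vector $u_t$.

Consider an *ideal run* of the algorithm, divided into stages and starting in stage 1. A job $(i,x)$ issued in stage $t$ is answered using $f_i^{(t)}$. Stage $t$ ends when a job issued in stage $t$ with $i\in A_t$ is returned. The job issued at that iteration belongs to stage $t+1$. We stop when stage $D_0$ ends, letting the algorithm issue fixed dummy jobs after iteration $K$.

*The ideal run is usually the true run.* Condition on the schedule, the algorithm's coins, all the sets $A_l$, and $u_1,\dots,u_{t-1}$. This determines when stage $t$ begins and ends, all points queried in it, and the output if it is produced in that stage.

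For $l\ge t$, the vector $u_l$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-D$. So each such point $x$ satisfies $\mathbb E\xi_l^2\le|x|^2/(d-D)$. Since $r\ge\gamma|x|$, Markov's inequality gives

$$\Pr\big(|\xi_l|\ge\delta_lr\big)\le\frac1{\delta_D^2\gamma^2(d-D)}.$$

Take a union bound over $t$, $l$, the first $K$ queries and the output. For large $d$, with probability at least $3/4$, each of these points lies in the set $\Omega_t$ of its stage. On this event, induction shows that the ideal and true runs agree until iteration $K$ or the end of stage $D_0$, whichever comes first.

*Stages are usually long.* Suppose stage $t$ begins at iteration $k_0$. Condition on all the $u_l$, the coins, $A_1,\dots,A_{t-1}$, and the schedule through $k_0$. The set $A_t$ and the future schedule keep their original distributions.

Continue the run by answering all jobs of stage $t$ as if $i\notin A_t$. This continuation is independent of $A_t$, and it agrees with the ideal run until the stage ends. Let $Z$ count the jobs of stage $t$ that machines $1,\dots,s$ return in the next $U=\lfloor\tau\rfloor$ iterations of the continuation. Each has its index in $A_t$ with probability $q$. So the stage ends within $U$ iterations with probability at most $q\,\mathbb EZ$.

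If $s=1$, then $q\,\mathbb EZ\le qUp_1\le1/4$. Now let $q=1$. Each counted job is either the one issued at $k_0$, or corresponds to a pair of later iterations that draw the same machine. Hence

$$\mathbb EZ\le Up_s+\binom U2\sum_{j\le s}p_j^2\le\frac14+\frac1{32}.$$

In both cases, the stage lasts more than $\tau$ iterations with conditional probability at least $1/2$. Call such a stage long, and also count a stage that never begins as long.

The number of long stages among the first $D_0$ stochastically dominates $\mathrm{Bin}(D_0,1/2)$. By Chebyshev's inequality, it is at least $D_0/4$ with probability at least $1-4/D_0\ge3/4$. In that case, stage $D_0$ has not ended by iteration $K$.

With probability at least $1/2$ both events hold. The true output then lies in $\Omega_t\subseteq\Omega_{D_0}$ for some $t\le D_0$. ∎

## Appendix B: Proof of the Upper Bound

We first record some consequences of the choice of parameters and of Lemma 3.4.

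Since $p_1\le1/m$, we have $\mathcal B^+/\sqrt{\kappa_f}\ge b/(mp_1)\ge1$. So $2\le T\le3\mathcal B^+/\sqrt{\kappa_f}$, and an epoch takes $O(\mathcal B^++n/(mp_1))$ iterations. If there are any slow groups, then $2^H\le m/b$. Therefore

$$\sum_{\ell<H}\theta_\ell\le\frac18,\qquad\sum_{\ell<H}w_\ell\le\frac bm\sum_{\ell<H}\Big(2^\ell+\frac{2^{\ell/2}}{Tp_{2^\ell}}\Big)\le\frac32.\tag{7}$$

For the fast group,

$$Tp_{2^H}\ge\frac{2b}m2^{H/2}\ge\frac bm\sqrt{s^*}=\max\Big\{\frac bm,\sqrt{\frac bm}\Big\}.$$

By Lemma 3.4, $\hat g^t$ has conditional mean $\bar\alpha+g_H(x^t)$ and conditional variance at most $16V_H(x^t)/b$. The slow groups hold at most $n/b$ functions, so Cauchy–Schwarz gives $|\sum_{\ell<H}g_\ell|^2\le\frac1b\sum_{\ell<H}V_\ell$. Hence

$$\mathbb E|\hat g^t-\nabla f(x^t)|^2\le\frac{16}b\,\mathbb EV(x^t).\tag{8}$$

**Proof of Theorem 2.** Condition on the history before an epoch. At its start, let

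$$\Delta=f(\tilde x)-f^*,\qquad A=\frac1n\sum_i|\alpha_i-\nabla f_i(x^*)|^2,\qquad\Phi=\Delta+\frac AL.$$

Initially $\Phi=\Delta_0$, so it suffices to show that an epoch halves $\Phi$ in expectation.

Smoothness gives

$$f(v^{t+1})\le f(x^t)-\frac{|\nabla f(x^t)|^2}{2L_f}+\frac{|\hat g^t-\nabla f(x^t)|^2}{2L_f}.$$

With (8) and $\beta=4\eta L_f$, this yields

$$2\eta\,\mathbb E|\nabla f(x^t)|^2\le\beta\,\mathbb E[f(x^t)-f(v^{t+1})]+\frac{32\eta}b\mathbb EV(x^t).$$

Since $x^t-z^t=\beta(v^t-x^t)$, convexity gives

$$\langle\nabla f(x^t),x^t-z^t\rangle\le\beta[f(v^t)-f(x^t)].$$

Let $P=\frac1R\mathbb E\sum_{t<R}\langle\nabla f(x^t),x^t-x^*\rangle$. Combine the last two displays with Lemma 3.5, and telescope. Using $|z^0-x^*|^2\le2\Delta/\mu$, we get

$$RP\le\Big(\frac4{\mu\eta}+\beta\Big)\Delta+\frac{103\eta}b\,\mathbb E\sum_{t<R}V(x^t).$$

By (2), $\mathbb E\sum_tV(x^t)\le2R(LP+A)$. Also $4/(\mu\eta)+\beta\le R/10$ and $206\eta L/b\le1/10$. Thus $P\le(\Delta+P+A/L)/10$, which means $P\le\Phi/9$.

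For the new point $\tilde x$, convexity gives $\mathbb Ef(\tilde x)-f^*\le P$, and (2) gives

$$\mathbb E\,\frac1n\sum_i|\nabla f_i(\tilde x)-\nabla f_i(x^*)|^2\le LP.$$

In step 5, machine $j$ refreshes all its entries if it is drawn more than $n/m$ times. Its number of draws is binomial with mean at least $16n/m$. By Chebyshev's inequality, it fails with probability at most $1/4$. So the new value of $A$ has expectation at most $LP+A/4$. The new value of $\Phi$ therefore has expectation at most

$$2P+\frac A{4L}\le\Big(\frac29+\frac14\Big)\Phi\le\frac\Phi2.\qquad∎$$

**Proof of Lemma 3.4.** Using $1-(1-p)^k\ge\frac12\min\{1,kp\}\ge\frac k{2U}\min\{1,Up\}$ for $k\le U$, we get

$$M_j\ge\frac{(U-1)p_j}4\min\{1,Up_j\}\ge\frac18\min\{Up_j,(Up_j)^2\}.\tag{9}$$

Let $N_j$ be the number of times machine $j$ is drawn. It has $(N_j-1)_+$ fresh jobs. For a random job $(i,x)$ of this machine, let $\bar h_j=\mathbb Eh_i(x)$ and $\nu_j=\mathbb E|h_i(x)|^2$. With all sums over $j\in J_\ell$,

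$$\frac Wm\sum_j\bar h_j=\sum_{x\in X}g_\ell(x),\qquad\frac Wm\sum_j\nu_j=\sum_{x\in X}V_\ell(x).$$

Given the schedule, the jobs are independent. The conditional mean of the output is $\frac WmY$, where

$$Y=\sum_j\frac{(N_j-1)_+}{M_j}\bar h_j .$$

This gives the stated mean. The expected conditional variance is $\frac{W^2}{m^2}\sum_j(\nu_j-|\bar h_j|^2)/M_j$.

We bound $\operatorname{Var}Y$ by the Efron–Stein inequality [BLM13, Theorem 3.1], applied to each coordinate. It states that if $Y$ is a square-integrable function of independent variables and $Y_k$ does not depend on the $k$th variable, then $\operatorname{Var}Y\le\sum_k\mathbb E|Y-Y_k|^2$.

Let $Y_k$ be $Y$ computed with the $k$th draw omitted. If that draw is machine $j$, then $Y-Y_k=\mathbf 1[N_j\ge2]\,\bar h_j/M_j$. Since $N_j\mathbf 1[N_j\ge2]\le2(N_j-1)_+$, we get $\operatorname{Var}Y\le2\sum_j|\bar h_j|^2/M_j$.

The total variance is thus at most $\frac{2W^2}{m^2}\sum_j\nu_j/M_j$. Now apply (9) and $p_j\ge p_{2^\ell}$. ∎

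**Proof of Lemma 3.5.** We use the identity

$$\langle u-u',u-x^*\rangle=\tfrac12|u-x^*|^2-\tfrac12|u'-x^*|^2+\tfrac12|u-u'|^2.\tag{10}$$

*A slow group.* Fix $\ell<H$, and drop the subscript from everything except $V_\ell$. Write $g^t=g_\ell(x^t)$ and $G^k=\sum_{t\in\mathcal W^k}g^t$, with $G^{-1}=0$.

For the analysis only, continue (4) through the last window and all later, empty windows, using $\hat G^{k-1}:=G^{k-1}$ in these added updates. This does not affect the run, and $y^k$ is eventually constant.

Cauchy–Schwarz gives

$$|g^t|^2\le\frac{2^\ell}mV_\ell(x^t)=\frac{8\theta}bV_\ell(x^t),\qquad|G^k|^2\le\frac wb\sum_{t\in\mathcal W^k}V_\ell(x^t).\tag{11}$$

Since $WTp_{2^\ell}\ge2^{-\ell/2}$, Lemma 3.4 and (11) give

$$\mathbb E|\hat G^k|^2\le\frac{17w}b\,\mathbb E\sum_{t\in\mathcal W^k}V_\ell(x^t).\tag{12}$$

Apply (10) to $y^k$ and $y^{k+1}$, multiply by $w$, and sum over $k$. When $\hat G^{k-1}$ is an estimate, $y^k$ is determined before its computation starts. So in expectation we may replace $\hat G^{k-1}$ by $G^{k-1}$ in the inner product. After shifting the index of that term,

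$$\mathbb E\sum_k\Big[\eta\langle G^k,y^{k+1}-x^*\rangle-\theta\sum_{t\in\mathcal W^k}\langle e^t,y^k-x^*\rangle\Big]\le\frac w2|z^0-x^*|^2+\frac w2\,\mathbb E\sum_k|y^{k+1}-y^k|^2.$$

We want to bound $\Gamma_\ell:=\mathbb E\sum_t\langle\eta g^t-\theta e^t,z^t-x^*\rangle$. Because $z^t=y^k+e^t$ for $t\in\mathcal W^k$, it equals the left side above plus

$$\mathbb E\sum_t\big[\eta\langle g^t,e^t\rangle-\theta|e^t|^2\big]-\eta\,\mathbb E\sum_k\langle G^k,y^{k+1}-y^k\rangle.$$

Applying Young's inequality to both inner products,

$$\Gamma_\ell\le\frac w2|z^0-x^*|^2+\mathbb E\sum_k\Big[w|y^{k+1}-y^k|^2+\frac{\eta^2}{2w}|G^k|^2\Big]+\mathbb E\sum_t\Big[\frac{\eta^2}{2\theta}|g^t|^2-\frac\theta2|e^t|^2\Big].$$

From (4) and $w=8\theta W$,

$$w|y^{k+1}-y^k|^2\le\frac\theta4\sum_{t\in\mathcal W^k}|e^t|^2+\frac{2\eta^2}w|\hat G^{k-1}|^2.$$

Substituting this together with (11) and (12), and using $34+\frac12+4\le39$, we obtain

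$$\Gamma_\ell\le\frac{w_\ell}2|z^0-x^*|^2+\mathbb E\sum_t\Big[\frac{39\eta^2}bV_\ell(x^t)-\frac{\theta_\ell}4|e_\ell^t|^2\Big].\tag{13}$$

*The fast group.* By Cauchy–Schwarz and (7),

$$\tfrac12|z^{t+1}-z^t|^2\le\eta^2|\hat g^t|^2+\tfrac18\sum_{\ell<H}\theta_\ell|e_\ell^t|^2.$$

Apply (10) to $z^t$ and $z^{t+1}$, and sum over $t$. The point $z^t$ is determined before round $t$, so in the inner product we may replace $\hat g^t$ by its conditional mean. Bounding $\mathbb E|\hat g^t|^2$ by (8),

$$\begin{aligned}&\mathbb E\sum_t\Big\langle\eta\big(\bar\alpha+g_H(x^t)\big)+\sum_{\ell<H}\theta_\ell e_\ell^t,\ z^t-x^*\Big\rangle\\&\qquad\le\frac12|z^0-x^*|^2+\mathbb E\sum_t\Big[2\eta^2|\nabla f(x^t)|^2+\frac{32\eta^2}bV(x^t)+\frac18\sum_{\ell<H}\theta_\ell|e_\ell^t|^2\Big].\end{aligned}$$

Add (13) for every $\ell<H$. On the left, the terms $\theta_\ell e_\ell^t$ cancel, leaving $\eta\,\mathbb E\sum_t\langle\nabla f(x^t),z^t-x^*\rangle$. On the right, each $|e_\ell^t|^2$ has a negative coefficient and can be dropped. The variance terms total at most $\frac{71\eta^2}b\mathbb E\sum_tV(x^t)$. By (7), the coefficient of $|z^0-x^*|^2$ is at most $5/4$. Dividing by $\eta$ proves the lemma. ∎
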